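# Mixing Points on an Interval as Fast as Possible

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ ordered "dots" on the unit interval are to be mixed by a sequence of random moves, fixed in advance, each of which displaces one dot and preserves the uniform distribution. We show that the least possible number of moves is $\Theta(n^{3/2})$, and that this many suffice to reach *exactly* the uniform distribution from every start. Our optimal moves inspect the whole configuration and are not computationally practical. We also give $n(n+1)/2$ simple reversible moves, each looking only at one dot and its neighbors, that mix exactly. This order is optimal among moves whose mean is linear.

## 1 Introduction

Many sampling algorithms change one coordinate at a time, by a rule that leaves the target distribution invariant. The Gibbs sampler, the Metropolis algorithm and overrelaxation are all of this kind. Usually one picks a rule and then estimates its mixing time. Much less is known about how fast the best rule is.

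A basic test case is the uniform distribution on configurations $0\le x_1\le\dots\le x_n\le1$, which is equivalent to the one-dimensional hard-core gas. Randall and Winkler [11] studied the "$n$ dots on an interval" chain, which repeatedly picks a dot at random and resamples it uniformly between its neighbors. They found its mixing time to be $\Theta(n^3\log n)$, and Caputo, Labbé and Lacoin [2] sharpened this to $(\pi^{-2}+o(1))n^3\log n$.

We ask how much of this time is forced by the restriction to one dot at a time. Call a random move of one dot *fair* if it preserves the uniform distribution. **How few fair moves can mix the dots?** Without fairness the question is trivial, since $2n$ moves will push all the dots to $0$ and then put them wherever we like.

Several speedups are known for related chains. For the analogous card shuffle, sweeping in a fixed order gains a factor of two [9, 12]. For particles on a circle, Lei and Krauth [6] proved that an "event-chain" algorithm, which remembers an active particle, samples exactly in $O(n^2)$ events. Simulations of a refined version [7] show equilibrium correlations decaying in about $n^{3/2}$ events, but mixing from a bad start still takes about $n^2$.

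There is a tempting reason to regard $n^2$ as the limit. In equilibrium a dot has room to move only about $1/n$, while from a bad start the dots must travel a total distance of order $n$. Our main result shows that this reasoning is misleading.

**THEOREM 1.1.** *There is a fixed sequence of $O(n^{3/2})$ fair moves that carries every starting configuration to exactly the uniform distribution. Conversely, for fixed $\varepsilon<1$, any fixed sequence of fair moves that brings every start within total variation distance $\varepsilon$ of uniform has length $\Omega(n^{3/2})$.*

The theorem counts moves rather than computation. The moves we construct depend on all the dots, need not be reversible, and use real numbers to unlimited precision.

Our second result uses only very simple moves. A *noisy reflection of order $k$* drops $k-1$ uniform points between the two neighbors of a dot and counts the number $J$ that fall to the right of the dot. It then drops $k$ fresh points in the same interval and moves the dot to the $(J+1)$st of these from the left. Order $1$ is the move of [11]. Noisy reflections are reversible, and they are *linear*: the dot's expected new relative position between its neighbors is a fixed affine function of the old one.

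**THEOREM 1.2.** *Move the dots in the order*
$$1;\quad 2,1;\quad 3,2,1;\quad\dots;\quad n,\dots,2,1,$$
*always giving dot $k$ a noisy reflection of order $k$. After these $n(n+1)/2$ moves the configuration is exactly uniform, whatever the start. Any fixed sequence of linear fair moves that brings every start within distance $1/4$ of uniform has length at least $(\frac1{16}-o(1))n^2$.*

To prove Theorem 1.1 we join two independent uniform configurations by a short random path. Paths from unlikely configurations are allowed to accelerate by using equally unlikely large gaps. The idea of turning paths into fast chains with memory is due to Chen, Lovász and Pak [3], and we borrow random delays from packet routing [8].

Noisy reflection is a variant of Neal's ordered overrelaxation [10]. The triangular pattern in Theorem 1.2 is that of the perfect shuffles of Angel and Holroyd [1], and of Hurwitz's factorization of a random unitary matrix into plane rotations (see [4]). The first half of that theorem is a counterpart of these results for the simplex.

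## 2 Fair Moves

Put $N=n+1$, $x_0=0$ and $x_N=1$. Let $S$ be the simplex of configurations and $\sigma$ the uniform distribution on it. A *move of dot $k$* is a Markov kernel on $S$ that changes no coordinate but $x_k$. It is *fair* if it preserves $\sigma$. A *program* is a finite sequence of fair moves, fixed in advance and executed with independent randomness.

The *relative position* of dot $k$ is
$$\lambda_k=\frac{x_k-x_{k-1}}{x_{k+1}-x_{k-1}}.$$
(A dot whose neighbors coincide cannot move.) Under $\sigma$, the relative positions of any set of pairwise nonadjacent dots are independent and uniform, given the remaining dots.

A fair move taking relative position $\lambda$ to $\lambda'$ is *linear* if
$$\mathbf E[\lambda'\mid x]=\tfrac12+\rho(\lambda-\tfrac12)$$
for a constant $\rho$, which necessarily lies in $[-1,1]$. The constant may vary from move to move.

**LEMMA 2.1.** *Noisy reflections are fair, reversible and linear.*

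*Proof.* For order $k$, put $d=k-1$. The count $J$ is binomial with parameters $d$ and $1-\lambda$, so $\lambda'$ has density
$$k\sum_{j=0}^{d}\binom dj^2\big((1-\lambda)\lambda'\big)^j\big(\lambda(1-\lambda')\big)^{d-j}.\tag{2.1}$$
This is the Bernstein–Durrmeyer kernel, reflected. It is symmetric in $\lambda$ and $\lambda'$, which gives reversibility and fairness. Finally, $\mathbf E\lambda'=(1+\mathbf EJ)/(k+1)$, so $\rho=-(k-1)/(k+1)$. ∎

We will also need processes that are not Markov. A *route* of length $t$ is a random sequence $X_0,\dots,X_t$ in $S$ such that $X_i$ differs from $X_{i-1}$ at most in dot $k_i$, where the *schedule* $k_1,\dots,k_t$ is deterministic. Its *load* is the least $K$ such that
$$\Pr(X_i\in A)\le K\sigma(A)\quad\text{for all }i\text{ and all measurable }A.$$
Thus load $1$ means that every $X_i$ is uniform. A *bridge* is a route whose two ends are independent and uniform.

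## 3 The Upper Bound

We first build a bridge of length $O(n^{3/2})$ and bounded load. We then reduce the load to $1$, and finally convert the bridge into a program. All implied constants in this section are absolute.

Consider $m-1$ dots on $[0,1]$, where $m\ge2$, and call dot $l=\lfloor m/2\rfloor$ the *pivot*. Write a configuration as $x(b,\omega)$, where $b$ is the position of the pivot. The *shape* $\omega$ lists the ratios $x_k/b$ for $k<l$ and $(1-x_k)/(1-b)$ for $k>l$. In a uniform configuration, pivot and shape are independent, and the pivot has density
$$p(b)\propto b^{l-1}(1-b)^{m-l-1}.$$

**LEMMA 3.1.** *Let $\beta,\beta',\omega$ be independent, where $\beta$ and $\beta'$ have density $p$ and $\omega$ is the shape of a uniform configuration. There is a route from $x(\beta,\omega)$ to $x(\beta',\omega)$ of length $O(m^{3/2})$ and load $O(1)$.*

*Proof.* Throughout, densities of configurations are relative to the uniform distribution on $m-1$ dots.

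We begin with an estimate for $p$. Suppose $b$ lies between $\beta$ and $\frac12$. Then
$$\frac{\beta(1-\beta)}{b(1-b)}\le\exp\!\big(-4[(\beta-\tfrac12)^2-(b-\tfrac12)^2]\big)
\quad\text{and}\quad \frac{1-\beta}{1-b}\le2 .$$
Since $l-1\ge(m-3)/2$ and $2e^{3/2}<9$, it follows that
$$\frac{p(\beta)}{p(b)}\le9\exp\!\big(-2m[(\beta-\tfrac12)^2-(b-\tfrac12)^2]\big).\tag{3.1}$$

*The itinerary of the pivot.* Write $\beta=\frac12\pm(j+f)/m$, with $j$ an integer, $0\le j\le m/2$ and $0\le f<1$. Starting from $d_0=0$, define
$$d_{i+1}=\min\{j,\ d_i+1+\lfloor jd_i/m\rfloor\}$$
until $j$ is reached. The *descent* from $\beta$ is the sequence
$$b_i=\tfrac12\pm\frac{j-d_i+f}{m}.$$
It ends within $1/m$ of $\frac12$. Since $(j+f)^2-(j-d_i+f)^2\ge jd_i$, inequality (3.1) gives
$$p(\beta)/p(b_i)\le9e^{-2jd_i/m}.\tag{3.2}$$

Every descent has at most $1+4\sqrt m$ steps. To see this, suppose $j\ge1$ and put $a=j/m$. Since $1+\lfloor ad_i\rfloor\ge(1+ad_i)/2$, each step but the last multiplies $1+ad_i$ by at least $1+a/2$. The number of such steps is therefore at most
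$$\frac{\log(1+aj)}{\log(1+a/2)}\le\frac{\sqrt{aj}}{a/4}=4\sqrt m .$$

The pivot's *itinerary* consists of the descent from $\beta$, one *middle step* to the end of the descent from $\beta'$, and the latter descent in reverse. It has at most $3+8\sqrt m$ steps.

*Sweeps.* We carry out a step from $b$ to $b^*$ by a *sweep*, which moves each dot from its place in $x(b,\omega)$ to its place in $x(b^*,\omega)$. If $b^*<b$, all dots go left and we take them in the order $1,\dots,m-1$. Otherwise we take them in the opposite order. Either way the dots stay ordered. The sweep from $b^*$ to $b$ visits the same configurations backwards.

Fix $h\in\{0,\dots,m-1\}$, and for each step of the descent from $\beta$ consider the configuration in which exactly $h$ dots have been moved. We claim that the densities of these configurations, *summed over all steps*, total $O(\sqrt m)$.

Restrict to the event that $\beta>\frac12$ and $j$ has a given value. The step from $b_i$ to $b_{i+1}$ then has a fixed size $q/m$, with $q\le1+jd_i/m$. Since $\beta\mapsto b_i$ is a translation, the sub-probability law of $x(b_i,\omega)$ has density $p(\beta)/p(b_i)$ on its support.

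The intermediate configuration is the image of $x(b_i,\omega)$ under an injective triangular map. This map fixes or translates the pivot. It scales some dots on the left by $b_{i+1}/b_i\ge(1+2q/m)^{-1}$. It scales the distances to $1$ of some dots on the right by a factor of at least $1$. Its Jacobian is therefore at least $(1+2q/m)^{-m/2}\ge e^{-q}$. By (3.2), the intermediate configuration has density at most
$$9e^{-2jd_i/m}\,e^{1+jd_i/m}\le25e^{-d_i^2/m}.$$

Now fix a configuration $z$ and put $c=\lfloor m|z_l-\frac12|\rfloor$. The pair $(j,i)$ contributes to the density at $z$ only if $j-c=d_i$ (when the pivot is not among the $h$ dots moved) or $j-c=d_{i+1}$ (when it is). So each $j$ contributes for at most one $i$, and then $0\le j-c\le2d_i+1$. The total is at most
$$25\sum_{D\ge0}\exp\!\Big(-\frac{\max(D-1,0)^2}{4m}\Big)=O(\sqrt m).$$
The case $\beta<\frac12$ is the same with left and right exchanged, since at most $m/2$ dots lie on either side of the pivot. This proves the claim.

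The same bound holds during the middle step, from $b$ to $b'$ say. By (3.2), both $x(b,\omega)$ and $x(b',\omega)$ have density at most $\sum_{j\ge0}9e^{-2j^2/m}=O(\sqrt m)$. If $m=2$ there are no other configurations to consider.

For $m\ge3$, condition on $b$ and $b'$, which are within $1/m$ of $\frac12$. An intermediate configuration has its pivot at some $b''\in\{b,b'\}$. Its other dots come from those of $x(b'',\omega)$ by scalings with factors at least $(1+12/m)^{-1}$. Its conditional law is thus at most $e^{12}$ times that of $x(b'',\omega)$. Averaging over $b$ and $b'$ gives density $O(\sqrt m)$.

*A random delay.* Call the schedule $1,\dots,m-1,m-1,\dots,1$ a *slot*. In one slot we can make a sweep in either direction, or wait. Put $L=\lceil\sqrt m\rceil$ and use $12L$ slots, for a length of $O(m^{3/2})$. Choose $W$ uniformly from $\{0,\dots,L-1\}$, independently of everything else. Wait for $W$ slots, follow the itinerary at one step per slot, and then wait until the end.

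Fix a time. The initial and final waits each contribute at most $1$ to the density at that time. Given $(\beta,\beta',\omega)$, any particular step of the itinerary occupies the current slot with probability at most $1/L$. The number $h$ of dots moved in that step is determined by the time and the direction of the sweep. Applying the bounds above to the two descents and the middle step, we get density at most $2+O(\sqrt m)/L=O(1)$. ∎

**LEMMA 3.2.** *There is a bridge of length $O(n^{3/2})$ and load $O(1)$.*

*Proof.* Starting with the index block $[0,N]$, recursively split each block $B=[u,v]$ of size $m=v-u\ge2$ at $w=u+\lfloor m/2\rfloor$. Associate with $B$ the ratio $(x_w-x_u)/(x_v-x_u)$. These ratios determine the configuration. Under $\sigma$ they are independent, each having the density $p$ for its block size.

Take independent uniform configurations $X$ and $Y$, and replace the ratios of $X$ by those of $Y$, one block at a time in a fixed order. Each replacement affects only the dots strictly inside the block, and we perform it by Lemma 3.1, rescaled to $[x_u,x_v]$.

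Just before a replacement the configuration is uniform, and the new ratio is independent of it. The rescaled dots inside the block are independent of all the other dots. Hence the load bound of Lemma 3.1 holds for the whole configuration.

There are at most $2^g$ blocks at depth $g$, and each one that is split has size at most $2N/2^g$. The total length is therefore
$$O\Big(\sum_{g\ge0}2^g(N/2^g)^{3/2}\Big)=O(n^{3/2}).\qquad∎$$

**LEMMA 3.3.** *If there is a bridge of length $t$ and load at most $K$, where $K\ge2$ is an integer, then there is a bridge of length $Kt$ and load $1$.*

*Proof.* Let $\mu_i$ be the law of the given bridge at time $i$, and set
$$\nu_i=\frac{K\sigma-\mu_i}{K-1}.$$
These are probability measures, with $\nu_0=\nu_t=\sigma$. The dots other than $k_i$ have the same joint law under $\mu_{i-1}$ and $\mu_i$, and hence also under $\nu_{i-1}$ and $\nu_i$. So resampling dot $k_i$ from its conditional law under $\nu_i$ takes $\nu_{i-1}$ to $\nu_i$. These resamplings form a route on the same schedule, which we call the *filler*.

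Start from a uniform $X_0$, choose $R$ uniformly and independently from $\{1,\dots,K\}$, and run $K$ rounds with fresh randomness. In round $R$ use the given bridge, conditioned to start at the current state. In every other round use the filler.

Given $R$, each round begins and ends with a uniform state. At time $i$ of any round the law is therefore
$$\tfrac1K\mu_i+\big(1-\tfrac1K\big)\nu_i=\sigma .$$
Given both $R$ and $X_0$, the state at the end of round $R$ is uniform, and hence so is the final state. ∎

The resulting process has to remember where it is going. We now store that information in the dots themselves, without disturbing their distribution.

**LEMMA 3.4.** *Let $n\ge5$. If there is a bridge of length $t$ and load $1$, then some program of length at most $9t+2$ takes almost every configuration to $\sigma$.*

*Proof.* Call a bridge $Y_0,\dots,Y_T$ *legible* if there are measurable functions $G_i$ with $Y_T=G_i(Y_i)$ almost surely for $1\le i\le T$.

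A legible bridge of load $1$ yields a program. For its $i$th move, take the conditional law of $Y_i$ given $Y_{i-1}$. After modification on a null set, this is a fair move of one dot. Run the program from a uniform start, obtaining $\hat Y_0,\dots,\hat Y_T$. Each pair $(\hat Y_{i-1},\hat Y_i)$ has the law of $(Y_{i-1},Y_i)$, so almost surely
$$G_1(\hat Y_1)=G_2(\hat Y_2)=\dots=G_T(\hat Y_T)=\hat Y_T .$$
Thus $(\hat Y_0,\hat Y_T)$ has the law of $(Y_0,G_1(Y_1))$, which is $\sigma\otimes\sigma$, as required.

It remains to make the given bridge $X_0,\dots,X_t$ legible. We use the standard randomization lemma [5, Chapter 6]: for random vectors $X$ and $Z$, one can write $Z=g(X,\xi)$ almost surely on an extended probability space, with $g$ measurable and $\xi$ uniform on $[0,1)$ and independent of $X$. Choose such a $\xi_i$ for each $i$, so that $X_t=g_i(X_i,\xi_i)$.

Let $\langle\lambda,\xi\rangle$ be the number obtained by interleaving the binary digits of $\lambda$ and $\xi$. Up to null sets, this is a measure-preserving bijection from the square to the interval. Write $x[k{:}\,\xi]$ for the configuration obtained from $x$ by changing the relative position of dot $k$ to $\langle\lambda_k,\xi\rangle$.

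If $X$ and $\xi$ are uniform and independent, then $X[k{:}\,\xi]$ is uniform and determines both $X$ and $\xi$. The same holds when two independent uniform numbers are stored at two nonadjacent dots. In particular, the configurations
$$X_{i-1}[k_i{:}\,\xi_{i-1}]\qquad\text{and}\qquad X_i[k_i{:}\,\xi_i]$$
are both uniform, both determine $X_t$, and differ only in dot $k_i$.

Between steps we must hand $\xi=\xi_i$ from dot $k=k_i$ to dot $k'=k_{i+1}$. If $|k-k'|\ge2$, take a fresh uniform $\eta$ and pass through the following modifications of $X_i$, with addition modulo $1$:
$$[k{:}\,\xi]\ \to\ [k{:}\,\xi,\ k'{:}\,\eta]\ \to\ [k{:}\,\xi+\eta,\ k'{:}\,\eta]\ \to\ [k{:}\,\xi+\eta,\ k'{:}\,\xi]\ \to\ [k'{:}\,\xi].$$
Each arrow moves one dot. Each configuration is uniform and determines $(X_i,\xi)$, and hence $X_t$. If $|k-k'|=1$, do this twice, through a dot at distance at least $2$ from both. Such a dot exists because $n\ge5$.

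Finally, put $X_0$ at the beginning of the sequence and $X_t$ at the end. We obtain a legible bridge of load $1$ and length at most $9t+2$. ∎

*Proof of the upper bound in Theorem 1.1.* For $n\ge5$, Lemmas 3.2–3.4 give a program of length $O(n^{3/2})$ that takes every absolutely continuous law to $\sigma$.

Precede it by uniform resamplings of dots $1,\dots,n$ and then of dots $n,\dots,1$. From any start, the first pass almost surely leaves every dot strictly below $1$. In the second pass, each dot is then resampled in an interval of positive length, so the resulting law is absolutely continuous. The cases $n<5$ are covered by the next section. ∎

## 4 An Explicit Program

The first half of Theorem 1.2 rests on the fact that a noisy reflection of the right order can erase all trace of the dot's old position.

**LEMMA 4.1.** *Fix $x_k\le x_{k+1}$, and let $x_{k-1}$ be distributed as the largest of $k-1$ independent uniform points in $[0,x_k]$ (with $x_0=0$). After a noisy reflection of order $k$, dot $k$ is distributed as the largest of $k$ independent uniform points in $[0,x_{k+1}]$.*

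*Proof.* The cases $k=1$ and $x_{k+1}=0$ are immediate. Otherwise put $d=k-1$ and rescale so that $x_{k+1}=1$ and $x_k=s$. By continuity we may assume $0<s<1$. The left neighbor $a$ has density $d\,a^{d-1}/s^d$ on $[0,s]$. We must show that the new position $y$ has density $ky^d$.

Substitute
$$u=\frac a{1-a},\qquad v=\frac s{1-s},\qquad w=\frac y{1-y}.$$
The old and new relative positions $\lambda=(s-a)/(1-a)$ and $\lambda'=(y-a)/(1-a)$ satisfy
$$(1-\lambda)\lambda'=\frac{(1-s)(1-y)}{1-a}(w-u),\qquad 
\lambda(1-\lambda')=\frac{(1-s)(1-y)}{1-a}(v-u).$$
Given $a$, the density of $y$ on $[a,1]$ is (2.1) divided by $1-a$. Integrating over $a$, and using $\mathrm da=(1-a)^2\,\mathrm du$, we find that $y$ has density
$$k\Big(\frac{1-y}{v}\Big)^{d}\int_0^{\min(v,w)}d\,u^{d-1}\sum_{j=0}^d\binom dj^2(w-u)^j(v-u)^{d-j}\,\mathrm du .$$

Let $P(u)=(v-u)^d(w-u)^d$. By Leibniz's rule, the sum equals $(-1)^dP^{(d)}(u)/d!$. Since $P$ vanishes to order at least $d$ at $\min(v,w)$, repeated integration by parts shows that the integral is $P(0)=(vw)^d$. The density is therefore $k(1-y)^dw^d=ky^d$. ∎

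*Proof of the upper bound in Theorem 1.2.* We show by induction that after the pass $r,\dots,1$, the first $r$ dots form a uniform ordered sample from $[0,x_{r+1}]$.

Before this pass, the first $r-1$ dots form a uniform ordered sample from $[0,x_r]$. Write $y_r,\dots,y_1$ for the new positions, and put $y_{r+1}=x_{r+1}$. When dot $k$ is about to move, the pass has consulted only the old positions $x_k,\dots,x_{r+1}$. Conditionally on these and on $y_{k+1},\dots,y_r$, the position $x_{k-1}$ is therefore still distributed as the largest of $k-1$ uniform points in $[0,x_k]$.

By Lemma 4.1, $y_k$ is conditionally distributed as the largest of $k$ uniform points in $[0,y_{k+1}]$. These conditional laws describe a uniform ordered sample, which completes the induction. The case $r=n$ is the assertion. ∎

*Remark.* Moves of dots $n,\dots,r+1$ do not consult the first $r-1$ dots, so they may be inserted before the $r$th pass without harm. Hence the time-homogeneous chain that repeats the full sweep $n,\dots,1$ of these noisy reflections is exactly stationary after $n$ sweeps.

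## 5 The Lower Bounds

Both lower bounds use $F(x)=x_1+\dots+x_n$. Under $\sigma$, this is distributed as a sum of $n$ independent uniform variables. The first bound is the usual comparison of distance with speed, and it allows the process to have memory.

**LEMMA 5.1.** *Fix $\varepsilon<1$. If a route of load $1$ has $(X_0,X_t)$ within total variation distance $\varepsilon$ of $\sigma\otimes\sigma$, then $t=\Omega(n^{3/2})$.*

*Proof.* A move of dot $k$ changes $F$ by at most $x_{k+1}-x_{k-1}$, whose mean under $\sigma$ is $2/N$. Hence
$$\mathbf E|F(X_t)-F(X_0)|\le2t/N.$$

By the central limit theorem there is a $c>0$ such that, for large $n$, independent uniform $X$ and $Y$ satisfy $|F(X)-F(Y)|\ge c\sqrt n$ with probability at least $(1+\varepsilon)/2$. The ends of the route then satisfy this inequality with probability at least $(1-\varepsilon)/2$. Therefore $t\ge c(1-\varepsilon)N\sqrt n/4$. ∎

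A program that brings every start within $\varepsilon$ of uniform gives such a route when it is run from $\sigma$. This completes the proof of Theorem 1.1.

**LEMMA 5.2.** *A program of linear moves that brings every start within distance $1/4$ of uniform has length at least $(\frac1{16}-o(1))n^2$.*

*Proof.* Start from $x_k=\min(1,2k/N)$, where $F=3n/4+O(1)$. Let $g_k=\mathbf E[x_k-x_{k-1}]$ denote the current mean gaps. A linear move of dot $k$ replaces $g_k$ by
$$\frac{1+\rho}2\,g_k+\frac{1-\rho}2\,g_{k+1},$$
and replaces $g_{k+1}$ by the complementary average. All mean gaps therefore remain in $[0,2/N]$, and each move changes $\mathbf EF$ by at most $2/N$.

At the end, $F$ exceeds $n/2+n^{2/3}$ with probability at most $\frac14+o(1)$. Since $F\le n$, we have $\mathbf EF\le5n/8+o(n)$. The length $t$ must thus satisfy $2t/N\ge n/8-o(n)$. ∎

This completes the proof of Theorem 1.2.

## 6 Remarks

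We have fixed the schedule in advance. If the choice of dot may depend on the configuration, but the state is still uniform at every time, a step changes $F$ by at most twice the largest gap. That gap has mean $O(\log n/n)$, so the proof of Lemma 5.1 gives $\Omega(n^{3/2}/\log n)$. In particular, no Markov chain on $S$ that moves one dot per step and preserves $\sigma$ can improve on the exponent $3/2$.

Theorems 1.1 and 1.2 together show that beating $n^2$ is possible, but not with linear moves. We have not determined whether it requires looking beyond a dot's neighbors. For fair moves that depend only on $x_{k-1},x_k,x_{k+1}$, our results place the optimal length between $\Omega(n^{3/2})$ and $n(n+1)/2$. It would also be interesting to know whether $n(n+1)/2$ is the exact minimum for perfect mixing by linear moves, and whether the accelerating sweeps of Lemma 3.1 can be made into a practical sampler.
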